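\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\Rlb}{R_{\mathrm{lb}}}
\newcommand{\Rub}{R_{\mathrm{ub}}}

\title{Demand Private Coded Caching\\ with Short Keys or No Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamath's demand private coded caching scheme for $N$ files gives every user a secret key of $\log N$ bits. We ask whether these keys are needed when the files are independent and uniform. If at most $N-1$ users collude, which includes Kamath's non-colluding model, they are not. After a negligible enlargement of the file alphabet, every scheme driven by a uniform seed of negligible length can be made deterministic, with perfect privacy, zero error, and asymptotically the same memory $M$ and rate. If $N$ users can collude against a further user, or if privacy must hold when the library is known, then no keyless scheme beats the trivial rate $N-M$. In these two cases we determine the optimal rate with keys taking $L\le N$ values within a factor of 8. We find it exactly for small caches and, if $L$ divides $N$, for large caches. In particular, for large caches the key length needed to attain the optimal rate jumps from $0$ to exactly $\log N$ bits when the number of colluders reaches $N$.
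\end{abstract}

\section{Introduction}

In the coded caching network of Maddah-Ali and Niesen~\cite{MN}, a server with $N$ files serves $K$ users over a common noiseless link. Every user has a cache that holds the equivalent of $M$ files and is filled before the requests are known. Coding across the requests lowers the rate, but the usual decoders must be told what everyone has requested. Kamath~\cite{Kamath} and, independently, Wan and Caire~\cite{WanCaire} showed how to avoid this disclosure. In the scheme of~\cite{Kamath}, each user shares with the server a key that selects one of $N$ possible caches and later masks the user's demand. The keys must be generated at random and kept secret. This paper asks whether they can be shortened, or dispensed with altogether, and at what cost in rate.

When the keys are unrestricted, the memory-rate trade-off under demand privacy is known within a constant factor, and it is known exactly for two users~\cite{Gurjarpadhye}. Further exact results have been obtained for small caches~\cite{Namboodiri,Lu} and for large caches~\cite{Xu}. Stronger adversaries have also been studied. Colluding users were considered in~\cite{D2D}, and Yan and Tuninetti~\cite{YanTuninetti} required privacy against coalitions that also know the library. Secret randomness in the placement is commonly regarded as indispensable. For instance, it is stated in~\cite[Section~I-C]{Gholami} that every user must recover the whole library unless the cache information is private.

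In this paper, we show that the need for keys has a sharp threshold in the number $t$ of colluding users. For $t\le N-1$, the keys can be computed from the files themselves, and the demands remain perfectly private. Theorem~\ref{thm:det} makes any scheme with a short uniform seed deterministic, at the price of a slightly larger file alphabet. For linear schemes and non-colluding users, Theorem~\ref{thm:lin} also removes an arbitrary amount of random padding, and it leaves the files unchanged. For $t\ge N$, and also when the library is known, keys are necessary for any gain over the rate $N-M$. Theorems~\ref{thm:keys} and~\ref{thm:tight} show that with $L\le N$ key values the optimal rate is then within a factor of 8 of
\[
(N-M)\min\left\{1,\frac{\lceil N/L\rceil}{M}\right\}.
\]
The converse allows nonlinear schemes and correlated, non-uniform keys.

The closest earlier work is~\cite{YanTuninetti}. Its Remark~3 leaves open the minimum amount of randomness needed under the stronger privacy notion used there. For that notion, we find the optimal rate within a factor of 8 for every total budget of at most $K\log N$ random bits, and we show that exactly $K\log N$ bits are needed to attain the optimal rate with large caches. Aravind \emph{et al.}~\cite{Aravind} used fewer than $N$ cache options per user, but in exchange for partial privacy; our privacy is always perfect. We are not aware of earlier work on deterministic schemes under the privacy condition of~\cite{Kamath}.

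Our proofs use several known ideas. These are the virtual users with cyclic demands of~\cite{Kamath}, the small-cache code of Chen, Fan and Letaief~\cite{CFL}, and the averaging argument behind Shearer's inequality~\cite{Shearer}. Letting messages serve as keys is familiar from weakly secure network coding~\cite{Bhattad}, and extracting random bits from the input is familiar from derandomization~\cite{GW}. The difficulty here is that every part of the library, including the part that supplies the keys, must be delivered on request without any leakage about the demands.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} compares them with known schemes and lists what remains open.

\section{Problem formulation and definitions}
\label{sec:model}

Let $N,K\ge2$ and $[n]:=\{1,\ldots,n\}$. Logarithms are to base 2. The library $W=(W_1,\ldots,W_N)$ consists of independent files, each uniform on an alphabet of size $2^F$. We allow any finite alphabet, so $F$ need not be an integer. The demand vector $D=(D_1,\ldots,D_K)$ is uniform on $[N]^K$. The server holds a finite random variable $\Theta$, called the \emph{seed}, which comprises all keys and any private randomness. The variables $W$, $D$ and $\Theta$ are independent.

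A scheme is given by publicly known functions $C_k$, $E$ and $G_k$. The cache of user $k$ and the broadcast are
\[
Z_k=C_k(\Theta,W),\qquad X=E(\Theta,W,D).
\]
They take values in sets of sizes at most $2^m$ and $2^r$, respectively, and we call $(F,m,r)$ the parameters of the scheme. Any key that user $k$ needs is part of $Z_k$. Decoding has zero error:
\[
G_k(D_k,Z_k,X)=W_{D_k}\qquad\text{for all }k\in[K].
\]
For $\cT\subseteq[K]$, we write $Z_\cT=(Z_k)_{k\in\cT}$, and similarly for other vectors.

\begin{definition}
Let $1\le t\le K-1$. A scheme is \emph{$t$-private} if
\begin{equation}
I(D_{[K]\setminus\cT};Z_\cT,X,D_\cT)=0\qquad\text{whenever }1\le|\cT|\le t. \label{eq:priv}
\end{equation}
It is \emph{strongly private} if
\begin{equation}
I(D_{[K]\setminus\cT};Z_\cT,X,D_\cT,W)=0\qquad\text{for all nonempty }\cT\subseteq[K]. \label{eq:strong}
\end{equation}
\end{definition}

The case $t=1$ is the requirement of~\cite{Kamath}, and \eqref{eq:strong} is that of~\cite{YanTuninetti}. Condition~\eqref{eq:priv} holds exactly when the law of the \emph{view} $(Z_\cT,X)$ given $D=d$ depends on $d$ only through $d_\cT$. Condition~\eqref{eq:strong} says the same of $(Z_\cT,X,W)$.

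\begin{definition}
A scheme has \emph{key size $L$} if each $Z_k$ is a function of $(S_k,W)$, where the key $S_k$ is a function of $\Theta$ that takes at most $L$ values. A scheme is \emph{deterministic} if $\Theta$ is constant.
\end{definition}

The scheme of~\cite{Kamath} has key size $N$. A deterministic scheme has key size 1. A bound on the key size does not limit the private randomness used in delivery.

\begin{definition}
A scheme is \emph{linear with $Q$ modes} if the following hold. The files lie in $\bF_2^F$. The seed is $(\Theta_0,P)$, where the mode $\Theta_0$ is uniform on $[Q]$ and the padding $P$ is an independent uniform binary vector of any length. Each cache, and the broadcast, consists of a label and a binary payload of fixed length. Once $\Theta_0$ and $D$ are fixed, the labels are constant and the payloads are $\bF_2$-linear functions of $(W,P)$.
\end{definition}

For $M\in[0,N]$, a class of schemes \emph{achieves} $(M,R)$ if it contains a sequence of schemes with $F\to\infty$, $m\le MF+o(F)$ and $r\le RF+o(F)$. The \emph{optimal rate} of the class at memory $M$ is the infimum of such $R$.

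\section{Main results}
\label{sec:results}

The rate $N-M$ needs no randomness. Every user stores the same fraction $M/N$ of every file, and the server sends everything else. Our first example shows that a deterministic scheme can do better. It is the scheme of~\cite[Example~1]{Kamath}, with each key replaced by a parity of two file bits.

\begin{example}
\label{ex}
Let $N=K=2$ and $M=1$. Split each file $W_n$ into six equal pieces $W_{n,ij}$, indexed by the pairs $\{i,j\}\subset[4]$. There are four virtual users, and virtual user $i$ stores the pieces whose index contains $i$. Let $S_1$ be the first bit of $W_{1,12}\oplus W_{2,12}$, and let $S_2$ be the first bit of $W_{1,34}\oplus W_{2,34}$. User 1 receives the cache of virtual user $1+S_1$, and user 2 that of virtual user $3+S_2$. Both possible caches of user $k$ contain the two pieces that define $S_k$. These are stored first, so user $k$ can compute $S_k$.

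The server assigns a demand $\delta_i$ to each virtual user. The one selected for user $k$ gets $D_k$, and the other candidate for user $k$ gets the other file. The server sends $\delta$, which takes two bits, and the four sums
\[
X_{hij}=W_{\delta_h,ij}\oplus W_{\delta_i,hj}\oplus W_{\delta_j,hi},\qquad\{h,i,j\}\subset[4].
\]
Each user recovers its three missing pieces from the three sums that involve its virtual user. Thus $m=F$ and $r=2F/3+2$.

To check privacy against user 1, fix $D_1$ and let $o$ be the other file. Define $p\in\{1,2\}$ by $\delta_p=o$, and $q\in\{3,4\}$ by $\delta_q=D_1$. Now change $D_2$, and flip the first bits of $W_{o,34}$ and $W_{o,pq}$. This preserves $S_1$ and flips $S_2$, so it preserves $\delta$. User 1 stores neither piece. Both pieces occur in $X_{p34}$ and in no other sum, so the two flips cancel. We have found an involution on the pairs $(W,D_2)$ that changes $D_2$ and preserves $(Z_1,X)$. Hence user 1 learns nothing about $D_2$. By symmetry, the scheme is 1-private.
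\end{example}

The same can be done for any scheme, provided that no coalition can request all the files.

\begin{theorem}
\label{thm:det}
Let $1\le t\le\min\{N,K\}-1$. Suppose that a $t$-private scheme has parameters $(F,m,r)$ and a seed that is uniform on a set of size $Q$. Put $\beta=\log(QN^K)$. Then there is a deterministic $t$-private scheme with parameters
\[
(F+NK\beta,\; m+2\beta,\; r+N^2K\beta).
\]
\end{theorem}

Some schemes use random padding whose length is proportional to $F$, such as Scheme~B of~\cite{Gurjarpadhye}. The next theorem covers these when they are linear, and it keeps the files binary.

\begin{theorem}
\label{thm:lin}
Suppose that a 1-private scheme is linear with $Q$ modes and has parameters $(F,m,r)$. Then there is a deterministic 1-private scheme with parameters $\big(F,\,m,\,r+\log(5Q^2KN^K)\big)$.
\end{theorem}

If $\log Q=o(F)$, neither theorem changes the achieved pair $(M,R)$.

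We now turn to adversaries that can learn the whole library. For $\ell\in[N]$, define
\begin{equation}
\Rlb(M,\ell):=\max_{j\in[\ell]}\frac{j}{\ell}(N-jM),\qquad
\Rub(M,\ell):=(N-M)\min\left\{1,\frac{\lceil N/\ell\rceil}{M}\right\}, \label{eq:bounds}
\end{equation}
with $\Rub(0,\ell):=N$.

\begin{theorem}
\label{thm:keys}
Let $L$ be a positive integer and $\ell=\min\{L,N\}$. Let $R^*(M)$ be the optimal rate of any one of the following classes:
\begin{enumerate}
\item[(a)] $t$-private schemes with key size $L$, where $N\le t\le K-1$;
\item[(b)] strongly private schemes with key size $L$, where $L\le N$;
\item[(c)] strongly private schemes whose seed takes at most $Q$ values, where $L^K\le Q<(L+1)^K$ and $L\le N$.
\end{enumerate}
Then $\Rlb(M,\ell)\le R^*(M)\le\Rub(M,\ell)$ for all $M\in[0,N]$.
\end{theorem}

\begin{theorem}
\label{thm:tight}
In each case of Theorem~\ref{thm:keys}, the following hold.
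\begin{enumerate}
\item For all $M$, we have $\Rub(M,\ell)\le8\Rlb(M,\ell)$. If $\ell$ divides $N$, then $\Rub(M,\ell)\le4\Rlb(M,\ell)$.
\item If $M\le\frac{\lfloor N/\ell\rfloor}{\ell K}$, then $R^*(M)=N-\ell M$.
\item If $\ell$ divides $N$ and $M\ge N-\frac{N}{\ell K}$, then $R^*(M)=\frac{N-M}{\ell}$.
\item If $L=1$, then $R^*(M)=N-M$ for all $M$.
\end{enumerate}
\end{theorem}

For $M\ge N-1/K$, the scheme of~\cite{Kamath} attains the rate $1-M/N$, which is optimal even without privacy~\cite{MN}. We can now say exactly how much randomness this rate requires.

\begin{corollary}
\label{cor}
Let $N-1/K\le M<N$.
\begin{enumerate}
\item The least key size with which $t$-private schemes achieve $(M,1-M/N)$ is $1$ if $t\le N-1$, and it is $N$ if $N\le t\le K-1$.
\item The least number of seed values with which strongly private schemes achieve $(M,1-M/N)$ is $N^K$.
\end{enumerate}
\end{corollary}

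\section{Proofs of the results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:det}}

We append a short block to every file and compute all the randomness from these blocks. The blocks are delivered by the code of~\cite{CFL}, applied to the cyclic demands of~\cite{Kamath}. We describe this code for $\ell$ files, since it is used again later.

Let $\Gamma$ be a finite abelian group. The virtual users are the pairs $u=(k,s)\in[K]\times\bZ_\ell$. For $n\in\bZ_\ell$, block $B_n$ consists of $\ell K$ symbols $B_{n,u}\in\Gamma$, one for each virtual user. Virtual user $u$ stores the single symbol
\[
Y_u:=\sum_{n\in\bZ_\ell}B_{n,u}.
\]
For a shift vector $c\in\bZ_\ell^K$, virtual user $(k,s)$ requests block $\delta_c(k,s):=s-c_k$. Thus block $n$ is requested exactly by the virtual users $u_{k,n}:=(k,n+c_k)$, $k\in[K]$. The transmission $X_c(B)$ consists of
\begin{align*}
&B_{n,u} &&\text{for all $u$ and all }n\ne\delta_c(u),\\
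&B_{n,u_{k,n}}-B_{n,u_{1,n}} &&\text{for all $n$ and }2\le k\le K.
\end{align*}
These are $\ell K(\ell-1)+\ell(K-1)=\ell^2K-\ell$ symbols. Finally, put
\[
\sigma(B):=\sum_{s\in\bZ_\ell}Y_{(1,s)}.
\]
It is important that $\sigma$ does not depend on $c$.

\begin{lemma}
\label{lem:block}
Fix $c$, and let $B$ be uniform.
\begin{enumerate}
\item Every virtual user $u$ can recover $B_{\delta_c(u)}$ from $Y_u$ and $X_c(B)$.
\item Let $\mathcal U$ be a set of virtual users, and suppose that some block is requested by no member of $\mathcal U$. Then $\sigma(B)$ is uniform on $\Gamma$ and independent of $\big((Y_u)_{u\in\mathcal U},X_c(B)\big)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $n=\delta_c(u)$. Subtracting the transmitted symbols $B_{n',u}$, $n'\ne n$, from $Y_u$ gives $B_{n,u}$. The differences then give $B_{n,u_{k,n}}$ for all $k$. The other symbols of $B_n$ are sent directly. This proves part 1).

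For part 2), let $n$ be a block that no member of $\mathcal U$ requests, and let $\gamma\in\Gamma$. Add $\gamma$ to each of the $K$ symbols $B_{n,u_{k,n}}$. This bijection leaves $X_c(B)$ unchanged, because these symbols enter only through their differences. It changes $Y_u$ only for the virtual users $u_{k,n}$, none of which lies in $\mathcal U$. Exactly one of them has first coordinate 1, so $\sigma$ increases by $\gamma$. Hence, given $\big((Y_u)_{u\in\mathcal U},X_c(B)\big)$, all values of $\sigma$ are equally likely.
\end{IEEEproof}

Now consider the given scheme $(C_k,E,G_k)$. Identify $[N]$ with $\bZ_N$ and the seed alphabet with $\bZ_Q$. Take $\ell=N$ and $\Gamma=\bZ_N^K\times\bZ_Q$, so that $\log|\Gamma|=\beta$. File $n$ of the new scheme is the pair $(W_n,B_n)$. Since the new files are independent and uniform, $W$ and $B$ are independent and uniform. The server computes
\[
(S,\Theta):=\sigma(B),\qquad S=(S_1,\ldots,S_K)\in\bZ_N^K,\quad\Theta\in\bZ_Q.
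\]
The new caches and broadcast are
\[
Z_k'=\big(S_k,\;Y_{(k,S_k)},\;C_k(\Theta,W)\big),\qquad
X'=\big(S-D,\;X_{S-D}(B),\;E(\Theta,W,D)\big).
\]
This scheme is deterministic. User $k$ recovers $W_{D_k}$ with $G_k$. Since $\delta_{S-D}(k,S_k)=D_k$, it recovers $B_{D_k}$ by Lemma~\ref{lem:block}. A file grows by $NK\beta$ bits, a cache by $\log N+\beta\le2\beta$ bits, and the broadcast by $K\log N+(N^2K-N)\beta\le N^2K\beta$ bits.

It remains to prove privacy. The keys are computed from the very blocks that they help to deliver, so we argue for one key value at a time. Fix a coalition $\cT$ with $|\cT|\le t$ and a demand vector $d$. For each \emph{fixed} $s\in\bZ_N^K$, define the following function of $B$:
\[
V_s:=\big(s_\cT,\;s-d,\;(Y_{(k,s_k)})_{k\in\cT},\;X_{s-d}(B)\big).
\]
The view of $\cT$ consists of $V_S$ and of
\[
V':=\big((C_k(\Theta,W))_{k\in\cT},\;E(\Theta,W,d)\big).
\]
Under the shift $s-d$, the virtual users $(k,s_k)$, $k\in\cT$, request at most $t\le N-1$ blocks. Lemma~\ref{lem:block} therefore shows that $\sigma(B)$ is uniform and independent of $V_s$, for every fixed $s$. Consequently,
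\begin{equation}
\Pr(\Theta=\theta,V_S=v)=\sum_s\Pr\big(\sigma(B)=(s,\theta),\,V_s=v\big)
=\frac1Q\cdot\frac1{N^K}\sum_s\Pr(V_s=v). \label{eq:factor}
\end{equation}
So $\Theta$ is uniform and independent of $V_S$. Both are functions of $B$, and hence $W$, $\Theta$ and $V_S$ are mutually independent. It follows that $V'$ is independent of $V_S$ and has the law of the view in the given scheme. That law depends only on $d_\cT$.

In the last sum of~\eqref{eq:factor}, substitute $c=s-d$. Then $c$ ranges over $\bZ_N^K$, and $V_s$ is a function of $c$, $d_\cT$ and $B$ alone. So the law of $V_S$ also depends only on $d_\cT$, and the new scheme is $t$-private. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lin}}

Let the payloads of a cache and of the broadcast have $m_0\le m$ and $r_0\le r$ bits. For a mode $\theta$, a demand vector $d$ and a user $k$, the two payloads seen by user $k$ form a linear function $\Psi_{\theta,d,k}(W,P)\in\bF_2^{m_0+r_0}$. In the given scheme, this vector is uniform on the image $\operatorname{Im}\Psi_{\theta,d,k}$. There are $\Lambda:=QKN^K$ such maps. Put
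\[
b:=NF-m_0-r_0-\lceil\log\Lambda\rceil-1,
\]
and assume for now that $b\ge1$. Regard $W$ as a vector in $\bF_2^{NF}$.

\begin{lemma}
\label{lem:matrices}
There are binary matrices $\mathbf A$ and $\mathbf A'$, where $\mathbf A'$ has $b$ rows, such that for each of the $\Lambda$ maps $\Psi$, the map
\begin{equation}
w\mapsto\big(\Psi(w,\mathbf Aw),\;\mathbf A'w\big) \label{eq:onto}
\end{equation}
is onto $\operatorname{Im}\Psi\times\bF_2^b$.
\end{lemma}

\begin{IEEEproof}
Choose $\mathbf A$ and $\mathbf A'$ independently and uniformly. If \eqref{eq:onto} is not onto, then some nonzero linear functional on $\operatorname{Im}\Psi\times\bF_2^b$ vanishes on its image. There are fewer than $2^{m_0+r_0+b}$ nonzero functionals. The composition of any one of them with~\eqref{eq:onto} has the form
\[
w\mapsto(a_1+a_2\mathbf A+a_3\mathbf A')w,
\]
where the row vectors $a_1,a_2,a_3$ are fixed and not all zero. If $(a_2,a_3)=0$, this map is nonzero. Otherwise it is zero with probability $2^{-NF}$. The probability that some $\Psi$ fails is thus at most $\Lambda2^{m_0+r_0+b-NF}\le1/2$.
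\end{IEEEproof}

Fix such matrices. Partition $\bF_2^b$ into $Q$ classes of size $\lfloor2^b/Q\rfloor$ and a remainder of fewer than $Q$ points. Call a library $w$ \emph{exceptional} if $\mathbf A'w$ lies in the remainder. Since $\mathbf A'$ has rank $b$, the number of exceptional libraries is at most
\begin{equation}
Q\,2^{NF-b}\le2^{m_0}\cdot4Q\Lambda2^{r_0}. \label{eq:exceptional}
\end{equation}
If $b\le0$, we call every library exceptional, and the bound~\eqref{eq:exceptional} still holds. The new scheme has two cases, and the broadcast indicates which one applies.

\noindent\underline{Case 1: $W$ is not exceptional}

If $\mathbf A'W$ lies in class $\theta$, the server runs the given scheme with mode $\theta$ and padding $\mathbf AW$. Decoding succeeds, because the given scheme is correct for every seed and library. Conditioned on Case 1, the mode is uniform. By Lemma~\ref{lem:matrices}, $\Psi_{\theta,d,k}(W,\mathbf AW)$ is uniform on $\operatorname{Im}\Psi_{\theta,d,k}$ and independent of $\mathbf A'W$. So, conditioned on Case 1 and on $D=d$, each user's view has the same law as in the given scheme.

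\noindent\underline{Case 2: $W$ is exceptional}

By~\eqref{eq:exceptional}, the exceptional libraries can be given distinct names in $[2^{m_0}]\times[4Q\Lambda2^{r_0}]$. Every cache holds the first component of the name, and the server broadcasts the second. All users recover the library, and no view depends on the demands.

Which case occurs is independent of $D$, so the scheme is 1-private. The caches take at most $2^m$ values. The broadcast takes at most $2^r+4Q\Lambda2^{r_0}\le5Q^2KN^K2^r$ values. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:keys}}

\noindent\underline{\emph{Proof of the upper bound}:}

Arrange the files in an array with $g:=\lceil N/\ell\rceil$ rows and with columns indexed by $\bZ_\ell$. Fill any empty places in the last row with all-zero dummy files, which are never stored. Let $\operatorname{col}(n)$ be the column of file $n$. For each row, choose a non-private scheme for its $\ell$ files and the $\ell K$ virtual users that serves all the demands $\delta_c$.

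Let the seed consist of independent keys $S_1,\ldots,S_K$, each uniform on $\bZ_\ell$. User $k$ stores $S_k$ and the caches of virtual user $(k,S_k)$ for all rows. The server sets $c_k=S_k-\operatorname{col}(D_k)$. It sends $c$ and, for every row, the transmission for $\delta_c$. User $k$ recovers the whole column that contains $W_{D_k}$.

The vector $c$ is uniform and independent of $(W,D)$, and $(Z_\cT,X)$ is a function of $(W,c,D_\cT)$. The scheme is therefore strongly private, and hence $t$-private for every $t$. It has key size $\ell$, and its seed takes $\ell^K$ values. So it belongs to each of the classes (a)--(c).

For the rows we use the scheme of~\cite{MN} with $K':=\ell K$ users. For each $i\in\{0,\ldots,K'\}$, that scheme stores a fraction $i/K'$ of every file at each user and has rate $(K'-i)/(i+1)$. Let $\mu=M/N>0$, and write $\mu K'=i+\alpha$ with $i\in\{0,\ldots,K'-1\}$ and $\alpha\in[0,1]$. Memory sharing between $i$ and $i+1$ stores a fraction $\mu$ of every file, for a total memory of $M$. The rate per row is
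\begin{equation}
\rho=(1-\alpha)\frac{K'-i}{i+1}+\alpha\frac{K'-i-1}{i+2}
=\frac{(K'+1)(i+2-\alpha)}{(i+1)(i+2)}-1. \label{eq:rho}
\end{equation}
We have $(i+\alpha)(i+2-\alpha)\le(i+1)^2$ and $(K'+1)(i+1)\le K'(i+2)$. Hence
\begin{equation}
\rho\le\frac{K'}{i+\alpha}-1=\frac{N-M}{M}. \label{eq:rho2}
\end{equation}
The total rate is at most $g(N-M)/M$. Together with the deterministic scheme of rate $N-M$, this gives $R^*(M)\le\Rub(M,\ell)$.

\noindent\underline{\emph{Proof of the lower bound}:}

The idea is to treat several possible caches of a single user as separate receivers. In a nonlinear scheme, the set of files that a cache decodes from a broadcast may depend on the library. The following lemma allows for this.

\begin{lemma}
\label{lem:cover}
Consider a scheme with parameters $(F,m,r)$, an integer $j\ge1$ and a number $\pi\in[0,1]$. Suppose that for every library $w$ there are pairs $(k_1,z_1),\ldots,(k_j,z_j)$, each consisting of a user and a cache value, and a distribution $\nu_w$ on broadcast values, such that
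\begin{equation}
\nu_w\big\{x:\;G_{k_i}(n,z_i,x)=w_n\text{ for some }i\in[j]\big\}\ge\pi\qquad\text{for all }n\in[N]. \label{eq:cover}
\end{equation}
Then
\[
r\ge\pi\big(NF-jm-j\log K-(j+1)^N\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app}. Fix $j\in[\ell]$. In each case below, we verify~\eqref{eq:cover} with $\pi=j/\ell$. Dividing the conclusion by $F$ and letting $F\to\infty$ then gives $R^*(M)\ge\frac j\ell(N-jM)$, as required.

\noindent\underline{Case 1: Class (a) with $L\le N$, or class (b)}

We first choose demand vectors $d^{(1)},\ldots,d^{(N)}$ that agree outside coordinate 1, satisfy $d^{(n)}_1=n$, and all give the same law of $(W,X)$. In class (b), the other coordinates may be arbitrary, by~\eqref{eq:strong} with $\cT=\{2\}$. In class (a), let the users in $\cT=\{2,\ldots,N+1\}$ request the $N$ different files. Then $(W,X)$ is a fixed function of their view, and \eqref{eq:priv} applies.

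Let $\nu_w$ be the common law of $X$ given $W=w$ under these demands. Let $s_1,\ldots,s_j$ be the $j$ most likely values of $S_1$, with repetitions if there are fewer than $j$ values. The key lies in $\{s_1,\ldots,s_j\}$ with probability at least $j/L$. Take $k_i=1$, and let $z_i$ be the cache of user 1 for key $s_i$ and library $w$.

To check~\eqref{eq:cover} for file $n$, generate $X\sim\nu_w$ by running the scheme with library $w$ and demands $d^{(n)}$. The key is independent of $(W,D)$, so with probability at least $j/L$ the cache of user 1 is one of the $z_i$. That cache decodes $w_n$ from $X$.

\noindent\underline{Case 2: Class (a) with $L>N$}

Here $\ell=N<K$, and the bound is the usual cut-set bound without rounding. Fix a seed value $\theta$ of positive probability, and take $k_i=i$ and $z_i=C_i(\theta,w)$. Let $\nu_w$ be the law of $E(\theta,w,d)$, where $d_k\equiv k+a\pmod N$ for all $k$ and $a$ is uniform on $\bZ_N$. Every file is requested by one of the first $j$ users with probability $j/N$.

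\noindent\underline{Case 3: Class (c)}

Condition on $W=w$. The tuple $(Z_1,\ldots,Z_K)$ takes fewer than $(L+1)^K$ values. So there are a user $k$ and a value $z$ of $(Z_1,\ldots,Z_{k-1})$, of positive probability, given which $Z_k$ takes at most $L$ values. Otherwise every prefix would have at least $L+1$ extensions. Take $k_i=k$, and let $z_1,\ldots,z_j$ be the $j$ most likely values of $Z_k$ given this prefix, again with repetitions if needed.

Fix the demands of all users other than $k$. By~\eqref{eq:strong} with $\cT=[K]\setminus\{k\}$, the law of $X$ given $W=w$ and $(Z_1,\ldots,Z_{k-1})=z$ does not depend on the demand of user $k$. Call this law $\nu_w$. If we generate it with $D_k=n$, then with probability at least $j/L$ the cache of user $k$ is one of the $z_i$, and that cache decodes $w_n$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tight}}

\noindent\underline{\emph{Proof of part 1)}:}

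Both bounds vanish at $M=N$, so let $M<N$. If $\ell M\le N/2$, the choice $j=\ell$ gives
\[
\Rlb(M,\ell)\ge N/2\ge\Rub(M,\ell)/2.
\]
Otherwise $\frac12<\frac N{2M}<\ell$, and some $j\in[\ell]$ lies within $\frac12$ of $\frac N{2M}$. For this $j$,
\[
\Rlb(M,\ell)\ge\frac1\ell\left(\frac{N^2}{4M}-M\Big(j-\frac N{2M}\Big)^2\right)\ge\frac{N^2-M^2}{4\ell M}.
\]
Since $\Rub(M,\ell)\le g(N-M)/M$, we get
\[
\frac{\Rub(M,\ell)}{\Rlb(M,\ell)}\le\frac{4g\ell}{N+M}\le\frac{4g\ell}{N}.
\]
We always have $g\ell<2N$, and $g\ell=N$ if $\ell$ divides $N$.

\noindent\underline{\emph{Proof of part 2)}:}

The choice $j=\ell$ gives $R^*(M)\ge N-\ell M$. In the array construction, use the code of Lemma~\ref{lem:block} on each of the $\lfloor N/\ell\rfloor$ full rows, with the whole files as blocks. Such a row needs memory $1/(\ell K)$ and has rate $\ell-1/K$. Send the remaining files in full. This achieves
\[
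M=\frac{\lfloor N/\ell\rfloor}{\ell K},\qquad R=N-\frac{\lfloor N/\ell\rfloor}{K}=N-\ell M.
\]
For smaller $M$, apply this scheme to a fraction of every file and send the rest uncoded.

\noindent\underline{\emph{Proof of parts 3) and 4)}:}

The choice $j=1$ gives $R^*(M)\ge(N-M)/\ell$. For $\ell=1$ this meets the rate $N-M$, which proves part 4). In part 3) we have $\mu K'\ge K'-1$, so we may take $i=K'-1$ in~\eqref{eq:rho}. Then $\rho=(1-\alpha)/K'=1-\mu$. The $N/\ell$ rows have total rate $(N-M)/\ell$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

The scheme used for part 3) of Theorem~\ref{thm:tight}, with $\ell=N$, achieves $(M,1-M/N)$. It is strongly private, has key size $N$, and has a uniform seed with $N^K$ values. For $t\le N-1$, Theorem~\ref{thm:det} turns it into a deterministic $t$-private scheme that achieves the same pair.

Conversely, a key size less than $N$ with $t\ge N$ places us in class (a) of Theorem~\ref{thm:keys} with $L\le N-1$. Fewer than $N^K$ seed values under strong privacy place us in class (c) with $L\le N-1$. In both cases the rate is at least $(N-M)/(N-1)>1-M/N$. \hfill$\blacksquare$

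\section{Discussion and comparison}
\label{sec:disc}

We close by relating the results to the known schemes.

\begin{enumerate}
\item The schemes of~\cite{Kamath} and~\cite{YanTuninetti} use uniform seeds whose length does not grow with $F$. By Theorem~\ref{thm:det}, their rates can be achieved with no randomness against up to $N-1$ colluders. By Theorem~\ref{thm:lin}, so can the rate $\min\{N,K\}(1-M/N)$ of Scheme~B in~\cite{Gurjarpadhye}, against single users. In our deterministic schemes, the composition of a cache depends on the contents of the files. The cache encoders of~\cite{Kamath} permit this. The model of~\cite{WanCaire} does not, since it takes the composition to be independent of the library. These schemes also rely on the files being uniform and unknown to the users. Part 4) of Theorem~\ref{thm:tight} shows that the latter assumption cannot be dropped.

\item The order optimality result of~\cite{Kamath} excludes the regime $N>K$, $M<N/K$, where the scheme of~\cite{YanTuninetti} can be much better. Our converse shows that, under strong privacy, this loss is forced by the key size. The scheme of~\cite{Kamath} is the array construction with $\ell=N$ and a different non-private scheme, so it is strongly private. Its rate at $M=i/K$ is
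\[
\frac{\binom{NK}{i+1}-\binom{NK-N}{i+1}}{\binom{NK}{i}}\le\frac{NK-i}{i+1},
\]
and its corner points include $(0,N)$ and $(N,0)$. By~\eqref{eq:rho2}, their lower convex envelope is at most $\Rub(M,N)$. Hence, for \emph{all} $N$, $K$ and $M$, that scheme is within a factor of 4 of every strongly private scheme with key size $N$.

\item We have not determined the trade-off under strong privacy for $L>N>K$. Case 1 of the lower bound does not use $L\le N$, so $R\ge\frac jL(N-jM)$ still holds for all $j\in[L]$. For example, let $K<N/2$. The scheme of~\cite{YanTuninetti} achieves $(M,R)=(1,K)$ with key size $2^{N-1}$. Taking first $j=L$ and then $j=\lfloor N/2\rfloor$ shows that this point requires $L\ge\lfloor N^2/4\rfloor/K$. The gap between these two key sizes is open.

\item We also leave open whether seeds of length proportional to $F$ can always be removed when $t\le N-1$. Theorem~\ref{thm:lin} does this only for the padding of linear schemes with $t=1$.
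\end{enumerate}

\appendices
\section{Proof of Lemma~\ref{lem:cover}}
\label{app}

For every library $w$, fix a list of pairs $(k_i,z_i)$ and a distribution $\nu_w$ as in the lemma. For a broadcast value $x$, define the \emph{pattern} $\lambda(w,x)\in\{0,1,\ldots,j\}^N$ as follows. Its $n$-th entry is the least $i$ with $G_{k_i}(n,z_i,x)=w_n$, and it is $0$ if there is no such $i$. Let $\mathcal P(w)$ be the set of patterns $\lambda(w,x)$ as $x$ ranges over all broadcast values.

There are at most $(K2^m)^j$ lists and at most $2^{(j+1)^N}$ sets of patterns. So there is a nonempty set $\mathcal A$ of libraries that all have the same list and the same set of patterns $\mathcal P$, with
\begin{equation}
\log|\mathcal A|\ge NF-jm-j\log K-(j+1)^N. \label{eq:pigeon}
\end{equation}
Let $U=(U_1,\ldots,U_N)$ be uniform on $\mathcal A$.

Fix $\lambda\in\mathcal P$. For every $w\in\mathcal A$ there is an $x$ with $\lambda(w,x)=\lambda$, and then
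\[
w_n=G_{k_{\lambda_n}}(n,z_{\lambda_n},x)\qquad\text{whenever }\lambda_n\ne0.
\]
The list is the same throughout $\mathcal A$, so the right-hand sides depend on $w$ only through $x$. Therefore $(U_n:\lambda_n\ne0)$ takes at most $2^r$ values. By the chain rule, and since conditioning does not increase entropy,
\begin{equation}
r\ge H(U_n:\lambda_n\ne0)\ge\sum_{n:\,\lambda_n\ne0}H(U_n\mid U_1,\ldots,U_{n-1}). \label{eq:chain}
\end{equation}

Now take any $w^0\in\mathcal A$, and average~\eqref{eq:chain} over $\lambda=\lambda(w^0,x)$ with $x\sim\nu_{w^0}$. By~\eqref{eq:cover}, each entry of $\lambda$ is nonzero with probability at least $\pi$. Hence
\[
r\ge\pi\sum_{n=1}^NH(U_n\mid U_1,\ldots,U_{n-1})=\pi\log|\mathcal A|.
\]
Together with~\eqref{eq:pigeon}, this proves the lemma. \hfill$\blacksquare$

\begin{thebibliography}{15}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~5, pp. 2856--2867, 2014.

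\bibitem{Kamath}
S.~Kamath, ``Demand private coded caching,'' arXiv:1909.03324, 2019.

\bibitem{WanCaire}
K.~Wan and G.~Caire, ``On coded caching with private demands,'' arXiv:1908.10821, 2019.

\bibitem{Gurjarpadhye}
C.~Gurjarpadhye, J.~Ravi, S.~Kamath, B.~K. Dey, and N.~Karamchandani, ``Fundamental limits of demand-private coded caching,'' arXiv:2101.07127, 2021.

\bibitem{Namboodiri}
K.~K.~K. Namboodiri and B.~S. Rajan, ``Optimal demand private coded caching for users with small buffers,'' in \emph{IEEE International Symposium on Information Theory}, 2021.

\bibitem{Lu}
Q.~Lu, N.~Liu, W.~Kang, and C.~Li, ``Demand private coded caching: Small cache size,'' arXiv:2504.18242, 2025.

\bibitem{Xu}
Y.~Xu, D.~Cao, X.~Chen, and Y.~Xu, ``Demand-private coded caching in the large-cache regime,'' arXiv:2612.34606, 2026.

\bibitem{D2D}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the fundamental limits of device-to-device private caching under uncoded cache placement and user collusion,'' \emph{IEEE Transactions on Information Theory}, 2022.

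\bibitem{YanTuninetti}
Q.~Yan and D.~Tuninetti, ``Fundamental limits of caching for demand privacy against colluding users,'' arXiv:2008.03642, 2020.

\bibitem{Gholami}
A.~Gholami, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Coded caching with private demands and caches,'' arXiv:2201.11539, 2022.

\bibitem{Aravind}
V.~R. Aravind, P.~Sarvepalli, and A.~Thangaraj, ``Subpacketization in coded caching with demand privacy,'' arXiv:1909.10471, 2019.

\bibitem{CFL}
Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Communications}, vol.~10, no.~17, pp. 2315--2318, 2016.

\bibitem{Shearer}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~43, no.~1, pp. 23--37, 1986.

\bibitem{Bhattad}
K.~Bhattad and K.~R. Narayanan, ``Weakly secure network coding,'' in \emph{First Workshop on Network Coding, Theory, and Applications (NetCod)}, 2005.

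\bibitem{GW}
O.~Goldreich and A.~Wigderson, ``Derandomization that is rarely wrong from short advice that is typically good,'' in \emph{RANDOM}, 2002.

\end{thebibliography}

\end{document}
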